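# A Sharp Bound on Lost Opportunity Cost Under Semidefinite Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programming (SDP) relaxations give tractable prices for markets with discrete decisions and nonlinear constraints. Guo, Henderson, Cory-Wright and Yang bound the resulting lost opportunity cost (LOC) by the optimality gap, provided that the price is a subgradient of the relaxation's value function. Their relaxations are quadratic in demand, so this condition can fail. We remove it. If demand can be raised and lowered by an amount that is large relative to one generator, then the LOC of every SDP-based price is at most the gap plus an explicit term. With a fixed relative margin and a bounded spread of marginal costs, this term does not depend on the number of generators. The result covers the doubly nonnegative relaxations of direct and alternating current unit commitment, with or without triangle inequalities. The additional term is necessary and is sharp up to a universal constant. Fixed-binary and exact copositive marginal prices admit no such bound.

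## 1. Introduction

A market with nonconvex costs may have no uniform price at which every participant is content with its allocation. In electricity markets cleared by unit commitment (UC), the profit that a generator gives up by following the dispatch is its lost opportunity cost. Compensating for it requires side payments, so a pricing rule is judged in part by the LOC it can guarantee.

Guo, Henderson, Cory-Wright and Yang (2026), henceforth GHCY, price direct current and alternating current UC (DCUC and ACUC) by differentiating the value of an SDP relaxation. Their Theorem 2 states that the total LOC is at most the optimality gap if the price is a global subgradient of the relaxation's value function. They note that this need not hold for their relaxations, which contain squared balance constraints. In fact, a subgradient defines an affine minorant of the UC value function. None can therefore exist at a demand where the SDP bound exceeds the convex hull bound.

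We prove a guarantee for the SDP-based price itself. Let $P$ be the largest output range of a generator, $\Gamma$ the sum of these ranges, and $m$ the number of demand directions in Assumption 1 below. For ACUC, $m$ is the number of periods. Suppose demand can move by $R\ge2000m^{3/2}P$ both ways in each direction, with a spread $\Lambda$ in convexified marginal costs. Then

$$\text{total LOC}\ \le\ \text{optimality gap}+1000\,m^2\Lambda P\,(1+\Gamma/R).$$

Generators may be heterogeneous, and the value function may be nonconvex. When $R$ is a fixed fraction of $\Gamma$, the last term is independent of market size. A matching example shows that it is optimal up to the numerical constant. Our constants are large, so the bound describes how LOC scales and is not numerically informative for small test systems.

Section 2 sets up the model. Section 3 proves an envelope inequality, which Section 4 turns into the LOC bound. Section 5 establishes sharpness and compares pricing rules. The remaining proofs are in the Appendix.

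### 1.1. Literature Review

Three lines of work are relevant: (i) conic pricing, (ii) LOC guarantees, and (iii) constructions of feasible SDP solutions.

First, Guo, Bodur and Taylor (2026) derive prices from the completely positive reformulation of Burer (2009). Cifuentes et al. (2024) study right-hand side sensitivity for that reformulation and show that its dual optimum may be unattained. Ghosh et al. (2026) identify the marginal copositive price with the gradient of the UC value function, and consider centralized and decentralized SDP versions. They do not bound the LOC of the centralized SDP price.

Second, convex hull prices minimize LOC, and the minimum is the Lagrangian duality gap (Gribik et al. 2007). Shapley–Folkman arguments bound such gaps independently of the number of participants (Starr 1969, Aubin and Ekeland 1976). Stevens et al. (2024) contrast this with the fixed-binary prices of O'Neill et al. (2005), whose LOC can grow with the market. These guarantees concern relaxations that convexify participants separately. The result closest to ours is Theorem 2 of GHCY. Where its hypothesis holds, it needs no additional term. Our contribution is the case where the hypothesis fails.

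Third, Grigoriev (2001) shows that low-degree moments can satisfy a knapsack equation that no binary vector satisfies. Saunderson et al. (2012) build correlation matrices with a prescribed nullspace by projecting a diagonal matrix whose entries are chosen to restore the diagonal. We borrow this projection idea. Our setting also requires preserving the product inequalities between generators, starting from an arbitrary feasible solution, and controlling the cost.

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$, $e_j$ for a unit vector, and $e$ for the vector of ones. Adjoints are denoted by $\top$. We identify a lifted matrix with the linear functional $L$ on polynomials of degree at most two that it defines, so that $L[x]$ and $L[xx^\top]$ are its first and second moments. An infeasible problem has value $+\infty$.

## 2. Background

### 2.1. Market Clearing and LOC

The participants are generators $g\in[n]$ and the network $g=0$. At demand $D$, the market-clearing problem is

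$$V(D):=\inf\Big\{\sum_{g=0}^nC_g(x_g):\ x_g\in\mathcal X_g,\ \ Ax:=\sum_{g=0}^nA_gx_g=D\Big\}.\tag{1}$$

Generator costs are polynomials of degree at most two, and $C_0$ is affine. In UC, $A_gx_g$ is the injection of generator $g$, $x_0$ is the vector of net outflows, $A_0=-I$, and $C_0=0$.

Fix any feasible dispatch $x^{\rm F}$, with cost $z^{\rm F}$. The LOC of generator $g$ at the price vector $\pi$ is

$$U_g(\pi):=\sup_{x_g\in\mathcal X_g}\big\{\pi^\top A_g(x_g-x^{\rm F}_g)-C_g(x_g)+C_g(x^{\rm F}_g)\big\}.$$

### 2.2. Semidefinite Relaxations

Let $\hat{\mathcal X}_g\supseteq\mathcal X_g$ be convex. A *factor* of participant $g$ is an affine function of $x_g$ that is nonnegative on $\hat{\mathcal X}_g$. A relaxation is specified by these sets and by the following data, none of which depend on $D$.

- For each generator, a convex set $\mathcal K_g$ of functionals in the variables $x_g$, containing evaluation at every point of $\mathcal X_g$. Each $L_g\in\mathcal K_g$ satisfies $L_g[1]=1$, $L_g[\ell^2]\ge0$ for affine $\ell$, and $L_g[ff']\ge0$ for factors $f,f'$ of $g$.
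- A family $\mathcal Q$ of polynomials of degree at most two. Each is a finite sum of products, either of two factors or of three factors of distinct participants.
- A matrix $H$, which selects the balance constraints to be squared.

The relaxation is

$$\begin{aligned}
W(D):=\inf\ &\textstyle\sum_{g=0}^nL[C_g]\\
\text{s.t. }\ &L[1]=1,\quad L[\ell^2]\ge0\ \text{ for all affine }\ell,\\
&L[Ax]=D,\quad L\big[\|H(Ax-D)\|_2^2\big]=0,\\
&L[x_0]\in\hat{\mathcal X}_0,\quad L|_{x_g}\in\mathcal K_g\ \text{ for }g\in[n],\\
&L[q]\ge0\ \text{ for }q\in\mathcal Q.
\end{aligned}\tag{2}$$

We also use the *separable relaxation*

$$\varphi(D):=\inf\Big\{C_0(x_0)+\sum_{g=1}^nL_g[C_g]:\ x_0\in\hat{\mathcal X}_0,\ L_g\in\mathcal K_g,\ A_0x_0+\sum_{g=1}^nA_gL_g[x_g]=D\Big\}.$$

The function $\varphi$ is convex, and $\varphi\le W\le V$. We assume throughout that $\varphi>-\infty$ and that generators have bounded output in the following sense.

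**Assumption 1 (Bounded output ranges).** There are demand directions $\Delta=[d_1,\dots,d_m]$ and matrices $B_g$ with $HA_g=H\Delta B_g$ for all $g\in[n]$. Each coordinate of $B_gx_g$ varies by at most $P_g$ over $\hat{\mathcal X}_g$. We set $P:=\max_gP_g>0$ and $\Gamma:=\sum_gP_g$.

No bound is placed on the size of the network.

**Proposition 1 (DCUC and ACUC).** *The value functions of the relaxations $\mathcal{UC}^{\rm SDP\text{-}bd}$ and $\mathcal{AC}^{\rm SDP}$ of GHCY have the form (2), with or without triangle inequalities. Assumption 1 holds with $P_g=P_g^{\max}$. For ACUC, $m$ is the number of periods. For DCUC, it is the number of periods times the number of generator buses.*

### 2.3. SDP-Based Prices

**Definition 1 (Marginal price).** A vector $\pi$ is a marginal price at $D$ if, for every $\delta$,

$$\pi^\top\delta\le\liminf_{\alpha\downarrow0}\frac{W(D+\alpha\delta)-W(D)}{\alpha}.$$

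Gradients and subgradients of $W$ are marginal prices. So is the price that GHCY compute from any optimal dual solution. Indeed, the dual objective at that solution is a polynomial in demand. It lies below $W$ by weak duality and equals $W$ at $D$ by strong duality (GHCY, Propositions 1 and 4). Their price is its gradient.

## 3. Envelope Inequality for the Semidefinite Relaxation

For $R>0$, define

$$\Omega_R(D):=\sum_{j=1}^m\big[\varphi(D+Rd_j)+\varphi(D-Rd_j)-2W(D)\big],\qquad c_R:=\frac{1000\,mP(R+\Gamma)}{R^2}.$$

Because $\varphi\le W$, the quantity $\Omega_R(D)$ is at most the sum of the second differences of $\varphi$ at scale $R$, and also at most that of $W$. Call a demand change $\delta$ *admissible* if $H\delta=H\Delta u$ for some $u$ with $\|u\|_\infty\le R+\Gamma$.

**Theorem 1 (Envelope inequality).** *Let $R\ge2000m^{3/2}P$. There is $\alpha_0\in(0,1)$, depending only on $m,P,\Gamma,R$, with the following property. If $\delta$ is admissible and $W(D)$, $\Omega_R(D)$ and $\varphi(D+\delta)$ are finite, then*

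$$W(D+\alpha\delta)\le W(D)+\alpha\big[\varphi(D+\delta)-W(D)+c_R\Omega_R(D)\big]\qquad\text{for }0\le\alpha\le\alpha_0.\tag{3}$$

Averaging solutions for different demands gives total supply the right mean but a positive variance, which (2) forbids. We keep each generator's block of the average and change the entries between participants to cancel this variance. A small weight on the demands $D\pm Rd_j$ leaves enough slack in the inequalities $\mathcal Q$ to do so.

*Proof of Theorem 1.*

*Step 1: Scenarios and weights.* Put

$$K=2000,\quad\gamma=\frac PR,\quad\theta=1+\frac\Gamma R,\quad\rho=Km^2\gamma\theta=2mc_R,\quad t=\frac1{5(1+\rho)},\quad w=\rho t.$$

Thus $t+w=1/5$ and $m^{3/2}\gamma\le1/K$. Write $H\delta=RH\Delta h$ with $\|h\|_\infty\le\theta$. We use the following scenarios, with $j\in[m]$.

| Scenario $i$ | Demand change $\delta^i$ | $h^i$ | Weight $w_i$ | $\zeta(i)$ | $\beta(i)$ | $\eta(i)$ |
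|---|---|---|---|---|---|---|
| $0$ | $0$ | $0$ | $4/5$ | $0$ | $w$ | $0$ |
| $\star$ | $\delta$ | $h$ | $t$ | $Km\gamma/2$ | $\zeta(\star)$ | $0$ |
| $\pm j$ | $\pm Rd_j$ | $\pm e_j$ | $w/(2m)$ | $1\mp h_j/(2\theta)$ | $\zeta(\pm j)$ | $\pm e_j$ |

We have $\zeta(\pm j)\in[1/2,3/2]$, $\zeta(\star)\le1/2$ and $t\zeta(\star)=w/(2m\theta)$. Hence

$$\sum_iw_i\zeta(i)h^i=0,\qquad\bar\zeta:=\sum_iw_i\zeta(i)\le\frac{3w}2,\qquad\sum_iw_i\beta(i)^2\le w^2+\frac w4+\frac{5w}4\le2w.\tag{4}$$

Take any feasible $L$ for $W(D)$. Let $\bar x=L[x]$ and $x_0^0=\bar x_0$, and let $L_g^0$ be the restriction of $L$ to generator $g$. For $i\ne0$, take any feasible $(x_0^i,(L_g^i)_g)$ for $\varphi(D+\delta^i)$.

We split the network into $N\ge2$ copies, indexed by $k$, and substitute $x_0=N^{-1}\sum_kx_k$. Copy $k$ has domain $\hat{\mathcal X}_k=\hat{\mathcal X}_0$ and base point $\bar x_k=\bar x_0$, and $L_k^i$ is evaluation at $x_0^i$. Generators and copies are called *agents* and are indexed by $a$. Define

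$$y_g(i,x_g)=\frac{B_g(x_g-\bar x_g)}R,\qquad y_k(i,x_k)=\frac1N\Big(h^i-\sum_{g=1}^nL_g^i[y_g]\Big).$$

Let $\gamma_a$ be the supremum of $\|y_a\|_\infty$ over all scenarios and all points of $\hat{\mathcal X}_a$. Since $L_g^0$ is nonnegative on factors, $\gamma_g\le P_g/R$. Also $\gamma_k=O(1/N)$, so we can choose $N$ with $\gamma_k\le\gamma$ and $N\gamma_k^2\le\gamma$. Then

$$\gamma_a\le\gamma,\qquad\sum_a\gamma_a^2\le\gamma\theta,\qquad\sum_aL_a^i[y_a]=h^i.\tag{5}$$

*Step 2: A Euclidean space for each agent.* On functions $f(i,x_a)$ that are affine in $x_a$, define

$$\langle f,f'\rangle=\sum_iw_iL_a^i[f(i,\cdot)f'(i,\cdot)].$$

This form is positive semidefinite. Let $\mathcal H_a$ be the quotient by its nullspace, and let $\mathcal H=\bigoplus_a\mathcal H_a$. Inequalities between functions are understood pointwise, over all scenarios and all of $\hat{\mathcal X}_a$. Two nonnegative functions have a nonnegative inner product.

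For $\tau\in\mathcal H_a$, define the seminorm

$$\|\tau\|_\beta:=\sup\{\langle\tau,\psi\rangle:\ |\psi|\le\beta\}.$$

If $|\psi|\le\beta$, then $\langle\beta-\psi,\beta+\psi\rangle\ge0$. By (4), this gives

$$\|\psi\|\le\sqrt{2w}\ \text{ whenever }|\psi|\le\beta,\qquad\|\tau\|_\beta\le\sqrt{2w}\,\|\tau\|.\tag{6}$$

We regard $\zeta$ and the constant function $\mathbf 1$ as vectors of $\mathcal H$, with the same function in every component. We regard $y$ and $\eta$ as the linear maps $\mathbb R^m\to\mathcal H$ sending $v$ to $(v^\top y_a)_a$ and $(v^\top\eta)_a$. By (4) and (5),

$$y^\top\zeta=0,\qquad y^\top\eta=\lambda I,\qquad\text{where }\lambda:=w/m.$$

*Step 3: A correction operator.* Write $y=y'+y''$, where $y'$ is supported on scenario $\star$ and $y''$ on the other scenarios. Set

$$s=\frac{\sqrt m\,\gamma}w,\qquad b=y''+s\eta,\qquad J=y^\top b=y''^\top y''+s\lambda I,\qquad S=\lambda^{-1}\eta y'^\top+bJ^{-1}y''^\top.$$

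Then $y^\top S=y^\top$. We claim that, for $\tau\in\mathcal H_a$ with $\|\tau\|_\beta\le1$, the vector $\psi=S^\top\tau$ satisfies

$$|\psi_{a'}|\le\xi\beta\ \text{ for every agent }a',\qquad\|\psi\|^2\le\xi,\qquad\text{where }\xi:=\frac{30}{Kw}.\tag{7}$$

Since $\beta(\pm j)\ge1/2$, we have $\|\eta^\top\tau\|_1\le2$. Outside scenario $\star$ we have $\beta\ge w$, so $\|y_a''\|_2\le s\beta$ pointwise. Hence $\|y''^\top\tau\|_2\le s$ and $\|b^\top\tau\|_2\le3s$. Now

$$\psi=\lambda^{-1}y'(\eta^\top\tau)+y''J^{-1}(b^\top\tau),$$

and the two terms are supported on disjoint sets of scenarios.

In scenario $\star$, the first term is bounded pointwise by $2m\gamma/w=4\beta(\star)/(Kw)$. By (5), its squared norm is at most $t(2m/w)^2\gamma\theta=4/(Kw)$.

Since $J\succeq s\lambda I$, the second term is bounded pointwise by $s\beta\cdot3/\lambda=3ms\beta/w$. The scalar inequality $r/(r+s\lambda)^2\le1/(4s\lambda)$ for $r\ge0$ gives $J^{-1}y''^\top y''J^{-1}\preceq I/(4s\lambda)$. The squared norm of the second term is therefore at most $9ms/(4w)$. Finally,

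$$ms=5m^{3/2}\gamma\,(1+1/\rho)\le10/K.$$

These estimates prove (7).

*Step 4: Restoring the diagonal blocks.* Put $\kappa=1/(16w)$, $\beta_0=\min\{w,\zeta(\star)\}$ and $\varepsilon_0=\beta_0^2/(160w)$. Fix $\varepsilon\in[0,\varepsilon_0]$. Let $\mathcal E$ be the set of symmetric block-diagonal operators $E=\bigoplus_aE_a$ such that

$$|\langle\tau,E_a\tau'\rangle|\le2\kappa\|\tau\|_\beta\|\tau'\|_\beta\qquad\text{for all }\tau,\tau'\in\mathcal H_a.$$

By (6), each $E\in\mathcal E$ has operator norm at most $1/4$. Thus $\mathcal E$ is nonempty, compact and convex. For $E\in\mathcal E$, write $G=I+E$ and

$$\Phi(E)=SG+GS^\top-SGS^\top-\varepsilon\mathbf 1\mathbf 1^\top.$$

Take $\tau\in\mathcal H_a$ and $\tau'\in\mathcal H_{a'}$ of seminorm at most one, allowing $a=a'$. Let $\psi=S^\top\tau$. By (6) and (7), $\|\psi_{a'}\|_\beta\le2w\xi$, so

$$|\langle\tau,SG\tau'\rangle|\le|\langle\psi_{a'},\tau'\rangle|+|\langle\psi_{a'},E_{a'}\tau'\rangle|\le\xi+4\kappa w\xi=\tfrac54\xi.$$

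The same bound holds for $GS^\top$ by symmetry. It holds for $SGS^\top$ by the norm estimate in (7). Since $\beta_0\mathbf 1\le\beta$, the last term of $\Phi(E)$ contributes at most $\varepsilon/\beta_0^2$. The total is at most

$$\frac{15}4\xi+\frac1{160w}=\frac9{160w}+\frac1{160w}=\kappa.$$

By homogeneity,

$$|\langle\tau,\Phi(E)\tau'\rangle|\le\kappa\|\tau\|_\beta\|\tau'\|_\beta\qquad\text{for all }\tau\in\mathcal H_a,\ \tau'\in\mathcal H_{a'}.\tag{8}$$

Also $|\langle\tau,\zeta\rangle|\le\|\tau\|_\beta$. The affine map that sends $E$ to the block-diagonal part of $\Phi(E)-\kappa\zeta\zeta^\top$ therefore maps $\mathcal E$ into itself. By Brouwer's theorem it has a fixed point $E$. For this $E$, define

$$M:=(I-S)G(I-S)^\top+\kappa\zeta\zeta^\top+\varepsilon\mathbf 1\mathbf 1^\top=I+E+\kappa\zeta\zeta^\top-\Phi(E).$$

This operator has three properties.

- **(M1)** Every diagonal block of $M$ is the identity, because $E$ is a fixed point.
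- **(M2)** $M-\varepsilon\mathbf 1\mathbf 1^\top$ is positive semidefinite and vanishes on the range of $y$. This follows from $G\succeq0$, $(I-S)^\top y=0$ and $\zeta^\top y=0$.
- **(M3)** If $\tau,\tau'$ belong to distinct agents, then (8) gives $\langle\tau,M\tau'\rangle\ge\kappa\big(\langle\tau,\zeta\rangle\langle\tau',\zeta\rangle-\|\tau\|_\beta\|\tau'\|_\beta\big)$.

*Step 5: The product inequalities.* For an affine function $\ell$ of the agents' variables, write $\ell-\ell(\bar x)$ as a sum of linear functions of the vectors $x_a-\bar x_a$. Let $\hat\ell\in\mathcal H$ be the vector of these summands. Define a linear functional $\tilde L$ on polynomials of degree at most three by $\tilde L[1]=1$ and

$$\tilde L[\ell]=\langle\hat\ell,\mathbf 1\rangle,\qquad\tilde L[\ell\ell']=\langle\hat\ell,M\hat\ell'\rangle,\qquad\tilde L[\ell\ell'\ell'']=0$$

for affine $\ell,\ell',\ell''$ vanishing at $\bar x$. By (M1), $\tilde L$ agrees with $\sum_iw_iL_a^i$ on quadratic polynomials in $x_a$. In particular, it is nonnegative on a product of two factors of one agent.

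Let $f_1,f_2,f_3$ be factors of distinct agents $a_1,a_2,a_3$. For $l\in[3]$, put

$$u_l=f_l(\bar x)=L^0_{a_l}[f_l],\qquad F_l=\sum_{i\ne0}w_iL^i_{a_l}[f_l],\qquad Q_l=\langle f_l,\zeta\rangle.$$

These numbers are nonnegative, and $Q_l\le\frac32F_l$. If $|\psi|\le\beta$, then within $\mathcal H_{a_l}$ we have $|\langle f_l,\psi\rangle|\le Q_l+wu_l$ and $|\langle1,\psi\rangle|\le\bar\zeta+w$. Since $\hat f_l=f_l-u_l$, it follows that

$$\langle\hat f_l,\mathbf 1\rangle=F_l-\frac{u_l}5,\qquad\langle\hat f_l,\zeta\rangle=Q_l-\bar\zeta u_l,\qquad\|\hat f_l\|_\beta\le Q_l+(\bar\zeta+2w)u_l.$$

Substituting in (M3), and using $\bar\zeta\le3w/2$ and $w\le1/5$, we obtain

$$\begin{aligned}\langle\hat f_1,M\hat f_2\rangle&\ge-2\kappa(\bar\zeta+w)\,(Q_1u_2+Q_2u_1+2wu_1u_2)\\&\ge-\tfrac{15}{32}(F_1u_2+F_2u_1)-\tfrac18u_1u_2.\end{aligned}$$

With sums over the three cyclic shifts of the indices,

$$\begin{aligned}\tilde L[f_1f_2f_3]&=u_1u_2u_3+\sum_{\rm cyc}\Big(F_1-\frac{u_1}5\Big)u_2u_3+\sum_{\rm cyc}\langle\hat f_1,M\hat f_2\rangle u_3\\&\ge\Big(1-\frac35-\frac38\Big)u_1u_2u_3+\frac1{16}\sum_{\rm cyc}F_1u_2u_3\ \ge\ 0.\end{aligned}$$

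Taking $f_3=1$ covers two factors of distinct agents. A factor of the network is an average of factors of its copies. Hence $\tilde L[q]\ge0$ for every $q\in\mathcal Q$.

*Step 6: Feasibility and cost.* On the original variables, define $L'=(1-\varepsilon)L+\varepsilon\tilde L$. It satisfies the inequalities $\mathcal Q$ by Step 5. Its generator blocks lie in $\mathcal K_g$, and $L'[x_0]\in\hat{\mathcal X}_0$, by convexity. Moreover,

$$L'[Ax]=D+\varepsilon\sum_iw_i\delta^i=D+\varepsilon t\delta.$$

For affine $\ell$ vanishing at $\bar x$, we have $L[\ell]=0$, so (M2) gives

$$L'[\ell^2]-L'[\ell]^2=(1-\varepsilon)L[\ell^2]+\varepsilon\big\langle\hat\ell,(M-\varepsilon\mathbf 1\mathbf 1^\top)\hat\ell\big\rangle\ge0.\tag{9}$$

The left side is unchanged by adding a constant to $\ell$. Thus $L'$ is positive semidefinite.

It remains to check the squared constraint. Generator $g$ contributes $HA_g(x_g-\bar x_g)=RH\Delta y_g$ to $H(Ax-D)$. In scenario $i$, copy $k$ contributes

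$$\frac1NHA_0(x_0^i-\bar x_0)=\frac1N\Big(H\delta^i-\sum_{g=1}^nHA_g(L_g^i[x_g]-\bar x_g)\Big)=RH\Delta y_k.$$

If $\ell$ is a coordinate of $H(Ax-D)$, then $\hat\ell$ therefore lies in the range of $y$. Also $L[\ell^2]=0$. By (M2), the variance (9) is zero, which is the squared constraint at demand $D+\varepsilon t\delta$.

So $L'$ is feasible at that demand. If $v^i$ is the cost of the solution chosen in scenario $i$, the cost of $L'$ is

$$\big(1-\varepsilon t(1+\rho)\big)v^0+\varepsilon t\Big[v^\star+\frac\rho{2m}\sum_{j=1}^m(v^{+j}+v^{-j})\Big].$$

All coefficients are nonnegative, and $\varepsilon_0$ does not depend on the chosen solutions. Taking infima proves (3) with $\alpha=\varepsilon t$ and $\alpha_0=\varepsilon_0t$. ∎

The proof uses only primal solutions. It therefore provides prices even if the dual optimum is not attained.

**Corollary 1 (Existence of prices).** *Let $R\ge2000m^{3/2}P$, and suppose $H\Delta$ and $H$ have the same range. If $W(D)$ is finite and $\varphi$ is finite near each point $D\pm Rd_j$, then $W$ is finite and Lipschitz near $D$.*

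The range condition holds for ACUC. It holds for DCUC if the $d_j$ run over all buses and periods. Under Corollary 1, $W$ is differentiable almost everywhere near $D$. Its Clarke generalized gradient at $D$, the convex hull of the limits of nearby gradients, is then nonempty (Clarke 1983).

## 4. Bounding Lost Opportunity Cost

We apply Theorem 1 to the change in supply that occurs when all generators deviate at once.

**Theorem 2 (LOC bound).** *Let $R\ge2000m^{3/2}P$. For every feasible dispatch at $D$ and every marginal price $\pi$ at $D$,*

$$\sum_{g=1}^nU_g(\pi)\ \le\ z^{\rm F}-W(D)+\frac{1000\,mP(R+\Gamma)}{R^2}\,\Omega_R(D).\tag{10}$$

*Under the conditions of Corollary 1, (10) also holds for every $\pi$ in the Clarke generalized gradient of $W$ at $D$.*

*Proof of Theorem 2.* We may assume that $\Omega_R(D)$ is finite. Choose any $x_g\in\mathcal X_g$ for $g\in[n]$, and put

$$\delta=\sum_{g=1}^nA_g(x_g-x_g^{\rm F}),\qquad u=\sum_{g=1}^nB_g(x_g-x_g^{\rm F}).$$

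Then $H\delta=H\Delta u$ and $\|u\|_\infty\le\Gamma$, so $\delta$ is admissible. The point $(x_0^{\rm F},x_1,\dots,x_n)$ is feasible for (1) at $D+\delta$. Hence

$$\varphi(D+\delta)\le z^{\rm F}+\sum_{g=1}^n\big[C_g(x_g)-C_g(x_g^{\rm F})\big].$$

Theorem 1 and Definition 1 give

$$\pi^\top\delta\le\varphi(D+\delta)-W(D)+c_R\Omega_R(D).\tag{11}$$

Combining these two inequalities,

$$\sum_{g=1}^n\big[\pi^\top A_g(x_g-x_g^{\rm F})-C_g(x_g)+C_g(x_g^{\rm F})\big]\le z^{\rm F}-W(D)+c_R\Omega_R(D).$$

Taking the supremum over each $x_g$ proves (10).

For the last claim, let $D'$ be a point near $D$ at which $W$ is differentiable. The vector $D+\delta-D'$ is admissible, by the range condition and $\|u\|_\infty\le\Gamma$. Theorem 1 yields

$$\nabla W(D')^\top(D+\delta-D')\le\varphi(D+\delta)-W(D')+c_R\Omega_R(D').$$

The function $W$ is continuous at $D$ by Corollary 1, and $\varphi$ is continuous at $D\pm Rd_j$ by convexity. Limits and convex combinations therefore give (11) for every Clarke generalized gradient, and (10) follows as before. ∎

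**Corollary 2 (Independence of market size).** *Let $\pi$ be a marginal price at $D$.*

*(i) Let $R\ge2000m^{3/2}P$. Suppose that, for each $j$, the slopes $[\varphi(D+Rd_j)-\varphi(D)]/R$ and $[\varphi(D)-\varphi(D-Rd_j)]/R$ are finite and differ by at most $\Lambda$. Then*

$$\sum_gU_g(\pi)\le z^{\rm F}-W(D)+1000\,m^2\Lambda P\,(1+\Gamma/R).$$

*(ii) Suppose the network decision includes unlimited load shedding and spillage along each $d_j$, at a unit penalty of at most $\Lambda$. Then, at every feasible demand and for any number of generators,*

$$\sum_gU_g(\pi)\le z^{\rm F}-W(D)+2000\,m^2\Lambda P.$$

*Proof of Corollary 2.* Since $W\ge\varphi$, case (i) has $\Omega_R(D)\le m\Lambda R$. In case (ii), $\varphi(D\pm Rd_j)\le\varphi(D)+\Lambda R$, so $\Omega_R(D)\le2m\Lambda R$ for every $R$. Let $R\to\infty$ in (10). ∎

For comparison with convex hull pricing, consider a single bus with compact $\mathcal X_g$, and let each $\mathcal K_g$ be the convex hull of the evaluations on $\mathcal X_g$. The infimum of the total LOC over all uniform prices is then $z^{\rm F}-\varphi(D)$ (Gribik et al. 2007). Since $W\ge\varphi$, the LOC of the SDP-based price exceeds this optimum by at most the last term in Corollary 2.

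## 5. Sharpness and Comparison of Pricing Schemes

The examples have one bus and $m$ periods, with $H=\Delta=I$ and no network decision. They use three kinds of unit.

- A *block* chooses $z\in\{0,1\}$, supplies $ze$, and costs $mz$.
- A *base unit* chooses $y\ge0$ with $e^\top y\le1$, supplies $e-y$, and costs nothing.
- A *flexible unit* supplies any $f\in[0,1]^m$ at a constant unit cost.

Thus $P=1$. For $m=1$, all three are ordinary UC generators. We use the doubly nonnegative relaxation, which imposes $L[z^2]=L[z]$ and nonnegativity of all products of two factors of the units' linear relaxations. Adding triangle inequalities does not affect the conclusions.

### 5.1. Sharpness of the Bound

**Proposition 2 (Matching lower bound).** *For all integers $k\ge R\ge m\ge1$, there is a market with $P=1$ and $\Gamma=k+2R+1$, and an open set of demands, on which the optimality gap is zero, the marginal price $\pi$ is unique, and an optimal dispatch has*

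$$\sum_gU_g(\pi)=\frac{m^2k}{2R}\ \ge\ \frac1{15}\cdot\frac{mP(R+\Gamma)}{R^2}\,\Omega_R(D).$$

*The slope condition in Corollary 2(i) holds with $\Lambda=3$, and the total LOC is at least $m^2\Lambda P(1+\Gamma/R)/30$.*

The optimality gap alone therefore cannot bound the LOC of SDP-based prices. The additional terms in Theorem 2 and Corollary 2(i) can be improved by at most a constant factor. Some lower bound on $R$ is also needed: the Appendix shows that (10) can fail for every $R<P$. We do not know whether $m^{3/2}$ is the best order for this threshold.

### 5.2. Comparison With Fixed-Binary Pricing

The guarantee does not follow from the tightness of the relaxation. An exact reformulation has no such guarantee.

**Proposition 3 (Separation).** *Let $m=1$. Take $k\ge6000$ blocks, one base unit, and one flexible unit with unit cost $2$. For almost every $D\in(1+k/3,\,1+2k/3)$, an optimal dispatch has total LOC at most $1/2$ under the SDP-based price. Its total LOC is at least $k/3$ under the fixed-binary price and under the exact marginal price $V'(D)$.*

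The completely positive reformulation has value function $V$ (Burer 2009), so $V'(D)$ is also the marginal copositive price.

## 6. Conclusion

SDP-based prices satisfy an LOC guarantee even though the relaxation's value function is nonconvex. With a fixed relative margin and a bounded cost spread, the excess over the optimality gap does not grow with the number of generators. Its order is optimal.

Two questions remain. One is to reduce the constants enough to give useful numerical bounds. The other is to treat the variant in the experiments of GHCY, which imposes semidefiniteness only period by period and is not covered by (2).

## Appendix

We repeatedly use a consequence of the Cauchy–Schwarz inequality: if $L$ is positive semidefinite and $L[\ell^2]=0$, then $L[\ell\ell']=0$ for every affine $\ell'$.

### A. Proofs for Section 2

*Proof of Proposition 1.* GHCY write the lifted constraints as equalities in nonnegative variables. For each equality $a^\top x=b$, they impose $L[a^\top x]=b$ and $L[(a^\top x)^2]=b^2$. Together these are equivalent to $L[(a^\top x-b)^2]=0$. They also require the lifted matrix to be positive semidefinite and entrywise nonnegative, with $L[x_i^2]=L[x_i]$ for binary variables and upper bounds on the other diagonal entries.

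*Generators.* Let $\hat{\mathcal X}_g$ be the polyhedron defined by the equalities and sign constraints of generator $g$. Let $\mathcal K_g$ be defined by the SDP constraints on its block. By Farkas' lemma, a factor is a nonnegative combination of $1$ and the variables, plus a linear combination of equality residuals. Hence $L_g[ff']\ge0$ for all factors $f,f'$.

*Network.* Let $x_0=r$ be the vector of net outflows, with $A_0=-I$. The other lifted variables of GHCY are affine functions $\sigma(r)$: the line slacks for DCUC, and the real losses for ACUC. Let $\bar\sigma$ be their upper bounds. Include in $\mathcal Q$ all pairwise products of generator variables and entries of $\sigma(r)$, and the products $(\bar\sigma_i-\sigma_i)(\bar\sigma_i+\sigma_i)$.

For DCUC, index buses by $k$ and periods by $t$. Take $H=I$ and

$$\hat{\mathcal X}_0=\Big\{r:\ \sum_kr_{kt}=0\text{ for all }t,\ \ 0\le\sigma(r)\le\bar\sigma\Big\}.$$

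Add to $\mathcal Q$ the polynomials $-(\sum_kr_{kt})^2$, each of which is a product of two factors. A solution of their SDP gives a solution of (2) by the substitution $r=\sum_{g\ge1}A_gx_g-D$. Conversely, substitute $\sigma(r)$ for the slacks. Both maps preserve cost and feasibility, since $L$ annihilates the product of any residual with an affine function. For Assumption 1, let the $d_j$ be the unit vectors of the generator buses in each period, and let $B_gx_g$ be the corresponding injections.

For ACUC, let $H$ sum the real components in each period, so that $\sigma(r)=Hr$. Let $\hat{\mathcal X}_0$ be the convex set of outflows allowed by the relaxed power flow constraints, the line limits and $0\le Hr\le\bar\sigma$. Given a solution of their SDP with outflows $\bar r$ and lifted loss variable $p^{\rm Loss}$, substitute $r=\bar r+H^+(p^{\rm Loss}-H\bar r)$, where $H^+$ is a right inverse of $H$. Conversely, substitute $p^{\rm Loss}=Hr$ and choose network variables that realize $L[r]$. These maps again preserve cost and feasibility. For Assumption 1, choose $d_t$ with $Hd_t=e_t$, and let $B_gx_g$ be the vector of real outputs.

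*Triangle inequalities.* For commitment variables of three distinct generators, these state that

$$z_1z_2(1-z_3)+(1-z_1)(1-z_2)z_3\qquad\text{and}\qquad z_1z_2z_3+(1-z_1)(1-z_2)(1-z_3)$$

are nonnegative. The cubic terms cancel, so both polynomials may be added to $\mathcal Q$. ∎

### B. Proofs for Section 3

*Proof of Corollary 1.* By convexity, $\varphi$ is finite near $D$, and it is continuous near $D$ and near each $D\pm Rd_j$. Choose $r>0$ so that $\varphi(\cdot)$ and $\varphi(\cdot\pm Rd_j)$ are bounded within distance $2r$ of $D$. By the range condition, we may also assume that every $\delta$ of norm $r$ is admissible.

Let $\|D_1-D\|\le r$, with $W(D_1)$ finite, and let $\|\delta\|=r$. Since $W\ge\varphi$, the bracket in (3) at $D_1$ is at most a constant $C\ge0$ independent of $D_1$ and $\delta$. Therefore

$$W(D_2)\le W(D_1)+(C/r)\|D_2-D_1\|\qquad\text{whenever }\|D_2-D_1\|\le\alpha_0r.$$

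Taking $D_1=D$ shows that $W$ is finite on the ball of radius $\alpha_0r/2$ about $D$. Applying the inequality in both orders to two points of this ball shows that $W$ is Lipschitz there. ∎

### C. Proofs for Section 5

*Proof of Proposition 2.* Put $\mu=m/(2R)$ and $p=1+\mu\le3/2$. Take $k$ blocks, $R$ base units, and $R+1$ flexible units of unit cost $p$. Let $D=Re+\epsilon$ with $\epsilon\in(0,1/4)^m$, and put $\bar\epsilon=e^\top\epsilon/m$. The dispatch with all blocks off, all base units at full output, and one flexible unit supplying $\epsilon$ costs $mp\bar\epsilon$.

Summing over the units of each kind, define

$$Z=\sum z,\qquad Y=\frac1m\sum e^\top y,\qquad F=\frac1m\sum e^\top f,\qquad\ell=Z-Y+F-\bar\epsilon.$$

The function $\ell$ is the average balance residual, so every feasible $L$ satisfies $L[\ell]=L[Z\ell]=0$. The cost of $L$ is thus

$$mL[Z+pF]=mp\bar\epsilon+mL[pY-\mu Z].$$

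Let $a=\mu/(1-2\bar\epsilon)$ and $b=pm/R$, so that $0<a\le2\mu\le b$. Expanding verifies the identity

$$pY-\mu Z=aZ(Z-1)+2aZF+bY\Big(\frac Rm-Y\Big)+a(Z-Y)^2+(b-a)Y^2-2aZ\ell.$$

Because $L[z^2]=L[z]$, the value $L[Z(Z-1)]$ is a sum of lifted products of distinct blocks, and is nonnegative. The next two terms are sums of products of factors, and the following two are nonnegative multiples of squares. The last term is annihilated by $L$. Hence $L[pY-\mu Z]\ge0$.

It follows that $W(D)=V(D)=p\,e^\top\epsilon$ on the open cube, and the only marginal price is $\pi=pe$. Each block loses $m\mu$ and the other units lose nothing. The total LOC is $km^2/(2R)$.

The flexible units can supply $R$ more in any one period at cost $pR$. The base units can supply $R$ less in any one period at no cost. Thus

$$\varphi(D+Re_j)\le W(D)+pR,\qquad\varphi(D-Re_j)\le W(D),$$

and $\Omega_R(D)\le3mR/2$. Since $\varphi(D)\ge0$ and $W(D)\le3m/8$, the slopes in Corollary 2(i) differ by at most $p+2W(D)/R\le3$. Both lower bounds now follow from $R+\Gamma\le5k$. ∎

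*Failure of (10) for $R<P$.* Let $m=1$ and $0<R<D<1$. Take $k\ge2$ blocks and one flexible unit of unit cost $2$. With $\ell=Z+F-D$,

$$0\le L[Z(Z-1)+ZF]=L[Z\ell]-(1-D)L[Z]=-(1-D)L[Z].$$

So $L[Z]=0$ and $W(D)=V(D)=2D$. The price is $2$, and the total LOC is $k$. On the other hand, $\varphi(D')=D'$ on $[0,2]$, so $\Omega_R(D)<0$ and the right side of (10) is negative. ∎

*Proof of Proposition 3.* Write $D=1+j+\epsilon$, with $j$ an integer and $\epsilon\in(0,1)\setminus\{1/2\}$. A feasible dispatch runs $j$ or $j+1$ blocks, so $V(D)=j+\min\{2\epsilon,1\}$.

If $\epsilon<1/2$, the flexible unit is marginal, and the fixed-binary price and $V'(D)$ both equal $2$. Each of the $k-j\ge k/3$ idle blocks loses $1$. If $\epsilon>1/2$, the base unit is marginal and both prices equal $0$. Each of the $j+1\ge k/3$ running blocks loses $1$.

For the SDP-based price, note that $\varphi(D')=D'-1$ on $[1,k+1]$. With $R=2000$, every $D$ in the stated interval has $\Omega_R(D)=2[\varphi(D)-W(D)]$. Theorem 1 with $\delta=0$ gives

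$$0\le(1+2c_R)\,[\varphi(D)-W(D)].$$

Hence $W=\varphi$ on the interval, the price is $1$, and $\Omega_R(D)=0$. By Theorem 2, the total LOC is at most $V(D)-W(D)=\min\{\epsilon,1-\epsilon\}\le1/2$. ∎
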